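# Minimax Policy Regret of Improving Bandits for Every Horizon Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In an improving bandit, each of $n$ arms pays more the more often it has been pulled. For concave reward curves, the policy regret is sublinear if the curves are fixed before the horizon $T$, and linear if they are chosen after it. We ask what happens in between, when the adversary knows only the distribution of $T$. For every distribution, we show that the minimax regret is, up to absolute constants, the largest expected number of steps that fall in a window $[s,ns]$. One deterministic algorithm attains this value for all distributions, knowing neither the distribution nor $T$. The standard elimination and optimistic algorithms can miss it by a factor of order $n/\ln n$. We also determine the minimax regret, for every distribution, when observations are noisy, when curves are not concave, and when curves improve and then decay. Without concavity, knowledge of the distribution becomes necessary for optimality.

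## 1 Introduction

Heidari, Kearns and Roth [2016] introduced a bandit model in which the arms are workers whose performance changes with practice. For increasing and concave reward curves, they proved that the policy regret can be made $o(T)$ on every instance. It was later shown that, for each $T$, every algorithm has regret $\Omega(T)$ on some instance [Fiandri *et al.*, 2024]. The two results are compatible because the hard curves bend at a point tailored to $T$.

A worker's learning curve, however, is not tailored to the number of tasks that an employer turns out to have. We therefore ask: *what is the minimax policy regret when the curves may depend on the distribution of the horizon, but not on its realization?* The benchmark remains the best policy for the realized horizon.

**Example 1** *Let the horizon follow the harmonic law $\Pr[T\ge t]=1/t$. Since $\mathbb ET=\infty$, averaging the fixed-horizon minimax regret gives infinity. Nevertheless, the minimax regret for increasing concave curves lies between $\ln n-1$ and $\ln n+2$. The lower bound holds already for constant arms, so allowing the arms to improve adds at most 3. The algorithm of [Heidari et al., 2016] has regret at least $(n-1)/64$ on some instance.*

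We answer the question for every distribution. Write $\gamma_t=\Pr[T\ge t]$, and let $\gamma[a,b]$ be the sum of $\gamma_t$ over the integers $t\in[a,b]$. The results are as follows.

| Reward curves | Minimax regret, up to absolute constants | Harmonic law |
|---|---|---|
| Increasing and concave | $\Phi=\sup_s\gamma[s,ns]$ | $\ln n+O(1)$ |
| The same, with noise of variance $\sigma^2$ | $\Phi+\gamma[1,n\sigma^2]$ | $\Theta(\ln(n+n\sigma^2))$ |
| Increasing | $\Psi$, defined in Section 4 | $\infty$ |
| Increasing and concave, then decreasing | $\Lambda$, the sum of the $n$ largest values of $2^j\gamma_{2^j}$ | $\Theta(n)$ |

The last three rows are the three extensions proposed at the end of [Heidari *et al.*, 2016]. For a deterministic horizon every row equals $\Theta(T)$, so fixed-horizon minimax regret cannot tell these models apart. They separate when the horizon is spread over many scales. All our lower bounds hold for randomized algorithms that are told $T$, while none of our algorithms uses $T$.

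Section 2 sets up the problem. Section 3 treats concave curves, with and without noise. Section 4 drops concavity, and Section 5 allows the curves to decay.

### 1.1 Related Work

Policy regret is due to [Arora *et al.*, 2012]. The closest algorithm to ours is R-ed-UCB [Metelli *et al.*, 2022], which at time $t$ extrapolates each curve linearly to its $t$th pull. Its regret bounds, with and without noise, depend on how quickly the curves flatten. We borrow its index, its step-by-step use of optimism, and the idea of estimating slopes from block averages. Our change is to extrapolate only $t/n$ pulls ahead. Proposition 2 shows that without this change the dependence on $n$ can be exponentially worse.

Linear lower bounds at a fixed horizon appear in [Metelli *et al.*, 2022] for curves with a jump and in [Fiandri *et al.*, 2024] for concave curves. Our lower bounds build on these jump instances and on the hidden-arm instances of [Heidari *et al.*, 2016; Blum and Ravichandran, 2025]. For curves that improve and then decay, [Lindner *et al.*, 2021] give an optimistic algorithm that knows $T$ and has regret $o(T)$ on each instance. Theorem 5 strengthens this guarantee to a tight bound that is uniform over instances.

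Another response to the linear lower bound is to study competitive ratios [Patil *et al.*, 2023; Blum and Ravichandran, 2025]. The optimal ratio is $\Theta(\sqrt n+n/T)$, even for unknown $T$ [Li, 2026]. Such guarantees allow linear regret at every horizon.

Random horizons are classical in Bayesian bandits [Berry and Fristedt, 1985] and have been used in minimax prediction with experts [Luo and Schapire, 2014; Gravin *et al.*, 2016]. We know of no earlier minimax analysis of improving bandits in this setting.

## 2 Model and Preliminaries

There are $n\ge2$ arms. The $m$th pull of arm $i$ pays $f_i(m)\in[0,1]$. We set $f_i(0)=0$ and $\Delta_i(m)=f_i(m)-f_i(m-1)$. The words increasing and decreasing are meant weakly, and $f_i$ is *concave* if $\Delta_i$ is decreasing.

Let $\mathrm{OPT}(T)$ be the largest total reward obtainable from $T$ pulls, and let $r_t$ be the algorithm's reward at step $t$. The policy regret at horizon $T$ is
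$$R(T)=\mathrm{OPT}(T)-\mathbb E\sum_{t\le T}r_t\ \ge 0 .$$
The horizon is a random positive integer, independent of all other randomness. We write $\mathcal R$ for the average of $R(T)$ over $T$. The *minimax regret* of a class of curves is the infimum over algorithms of the supremum of $\mathcal R$ over instances in the class. In this infimum, algorithms may randomize and may use both $\gamma$ and the realized $T$. An algorithm that uses neither $\gamma$ nor $T$ is *oblivious*.

For a set $I$ of steps, let $\gamma(I)=\sum_{t\in I}\gamma_t=\mathbb E\,|I\cap[1,T]|$. We call this the *mass* of $I$, and abbreviate it to $\gamma[a,b]$ or $\gamma(a,b]$ for intervals. With suprema over positive integers, define
$$\Phi=\sup_s\gamma[s,ns],\qquad G=\sup_t\,t\gamma_t .$$
For integers $1\le a\le b$ we have
$$\gamma(a,b]\le G\ln(b/a),\qquad \Phi\le G(1+\ln n),\qquad 1\le G\le2\Phi. \tag{1}$$
The first two bounds follow from $\gamma_t\le G/t$. For the last, $[\lceil t/2\rceil,t]$ contains at least $t/2$ steps, each of mass at least $\gamma_t$.

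All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. We write $x_+=\max\{x,0\}$. In the algorithms, $m_i$ is the number of pulls of arm $i$ before the current step, and ties are broken by arm number.

## 3 Increasing and Concave Reward Functions

### 3.1 The Offline Setting

Let $f^*(t)=\max_if_i(t)$. We first bound the cost of following this envelope with a lag, so that at step $t$ one aims only for $f^*(\ell(t))$. Concavity is not needed here.

**Proposition 1** *Suppose the curves are increasing, and let $\ell(t)\in\{0,\dots,t\}$ for each $t$. Every algorithm that does not use $T$ satisfies*
$$\mathcal R\le\sup_{s\ge1}\gamma(\{t:\ell(t)<s\le t\})+\mathbb E\sum_t\gamma_t\big(f^*(\ell(t))-r_t\big)_+ .$$

**Proof** No policy earns more than $f^*(t)$ at step $t$, so $\mathcal R\le\mathbb E\sum_t\gamma_t(f^*(t)-r_t)$. Moreover,
$$f^*(t)-r_t\le\sum_{\ell(t)<s\le t}\big(f^*(s)-f^*(s-1)\big)+\big(f^*(\ell(t))-r_t\big)_+ .$$
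The increments of $f^*$ are nonnegative and sum to at most 1. Exchanging the sums over $s$ and $t$ gives the claim. ∎

### 3.2 The Online Setting

Extrapolating far ahead finds a good arm early, but lets every rising arm attract many pulls. If we look $t/n$ pulls ahead, the total loss caused in this way is at most $G/n$ per arm. The price is a lag by a factor of $n$, which turns out to be unavoidable.

> **Algorithm 1** ($\mathcal B_1$)
>
> Pull each arm once.
>
> At each step $t>n$, pull an arm maximizing $f_i(m_i)+\dfrac tn\,\Delta_i(m_i)$.

**Theorem 1** *Suppose the curves are increasing and concave. For every horizon distribution, the oblivious algorithm $\mathcal B_1$ has*
$$\mathcal R\le\Phi+G\le3\Phi .$$
*Conversely, the minimax regret $V$ of this class satisfies $V\ge\Phi/128$. If $G<\infty$, it also satisfies*
$$V\ge\Phi-G\big(4+\ln\lceil\Phi/G\rceil\big).$$

By (1), the minimax regret is finite exactly when $\Pr[T\ge t]=O(1/t)$. The last bound shows that the leading constant is sharp: $V/\Phi\to1$ whenever $\Phi/G\to\infty$.

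**Proof** Let $\ell(t)=0$ for $t\le n$ and $\ell(t)=\lceil t/n\rceil$ afterwards. If $\ell(t)<s$ then $t\le ns$, so the first term in Proposition 1 is at most $\Phi$.

For $t>n$ we have $\ell(t)\le m_i+\lfloor t/n\rfloor$ for every $i$. By monotonicity and concavity, the index of arm $i$ is at least $f_i(\ell(t))$. The chosen arm $i$ therefore has index at least $f^*(\ell(t))$. It pays at least $f_i(m_i)$, so
$$\gamma_t\big(f^*(\ell(t))-r_t\big)_+\le\frac{t\gamma_t}n\Delta_i(m_i)\le\frac Gn\Delta_i(m_i).$$
Each pair $(i,m_i)$ is chosen at most once, and each arm's increments sum to at most 1. The second term in Proposition 1 is thus at most $G$, which proves the upper bound.

For the lower bounds we average over instances in which one uniformly random arm is *special* and the others are *ordinary*. Let $\bar R(T)$ be the averaged regret at horizon $T$.

*Constant arms.* Let the special arm always pay 1 and the ordinary arms 0. The special arm is found within $t$ steps with probability at most $t/n$. Hence
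$$V\ge\sum_{t\le n}\gamma_t(1-t/n)\ge\tfrac14\gamma[1,n]. \tag{2}$$
The second step is Chebyshev's sum inequality: both factors decrease in $t$, and $1-t/n$ has mean $(n-1)/(2n)\ge1/4$.

*Rising arms.* Fix integers $L,u\ge1$. Give the special arm the curve $\min\{1,m/(Lu)\}$ and the ordinary arms the curve $\min\{1/L,m/(Lu)\}$. These agree for $m\le u$.

Fix $T$ and the algorithm's coins, and consider the *null run*, in which all arms are ordinary. The real run makes the same choices up to and including the $(u+1)$st pull of the special arm. This has two consequences.

(a) The special arm is pulled more than $u$ times in the first $t$ steps with probability at most $t/(nu)$.

(b) The special arm is pulled at step $t$ with probability at most $\lceil t/u\rceil/n$. Indeed, it must be either the null run's choice at step $t$, or one of the at most $\lfloor(t-1)/u\rfloor$ arms that the null run has already pulled more than $u$ times.

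First take $L=2$ and $T\ge4u$. The special arm's average reward over $T$ pulls is at least $3/4$, and its average over fewer pulls is no larger. Ordinary pulls pay at most $1/2$. So the regret is at least a quarter of the number of ordinary pulls, and (b) gives
$$\bar R(T)\ge\frac14\sum_{t\le\min\{T,nu\}}\Big(1-\frac{\lceil t/u\rceil}n\Big)\ge\frac{\min\{T,nu\}}{16}.$$
The last step holds because the summands decrease and have mean at least $1/4$ over $t\le nu$. For $s\ge4$, choose $u=\lfloor s/4\rfloor\ge s/8$. Then
$$\gamma[s,ns]\le8\,\mathbb E\big[\min\{T,nu\}\,\mathbf 1[T\ge4u]\big]\le128V .$$
For $s\le3$, (2) gives $\gamma[s,ns]\le3\gamma[1,n]\le12V$. Therefore $\Phi\le128V$.

Next take any $L$, and let $u=s$. By (a), the expected reward at step $t$ is at most $\min\{1,\,1/L+t/(ns)\}$. Since $\mathrm{OPT}(T)\ge T-Ls$ and regret is nonnegative,
$$\bar R(T)\ge\sum_{Ls<t\le\min\{T,ns\}}\Big(1-\frac1L-\frac t{ns}\Big)-Ls\,\mathbf 1[T>Ls].$$
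Average over $T$, and use $t\gamma_t\le G$ and $\gamma[s,Ls]\le G(1+\ln L)$. We obtain
$$V\ge(1-1/L)\,\gamma(Ls,ns]-2G\ge(1-1/L)\,\gamma[s,ns]-G(3+\ln L).$$
Taking the supremum over $s$, with $L=\lceil\Phi/G\rceil$, completes the proof. ∎

For the harmonic law, $G=1$ and $\Phi\le1+\ln n$. Together with (2), this gives the range in Example 1.

Theorem 1 also implies $R(T)=o(T)$ on every instance. Otherwise $R(T_j)\ge\varepsilon T_j$ along a sequence with $T_{j+1}\ge2T_j$, and the law $\Pr[T=T_j]\propto1/T_j$ would have finite $G$ but infinite regret. The same argument applies to Theorems 2 and 5 below.

For comparison, on decreasing curves the greedy algorithm has $R(T)\le\min\{T,n\}$ [Heidari *et al.*, 2016, Theorem 3]. By (2), the minimax regret of that class is $\Theta(\gamma[1,n])$. Thus decaying arms cost the first window $[1,n]$, while improving arms cost the heaviest window $[s,ns]$.

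We next show that the earlier algorithms do not attain the bound of Theorem 1.

**Proposition 2** *Under the harmonic law, there is an increasing concave instance on which the elimination algorithm of [Heidari et al., 2016] and the deterministic R-ed-UCB of [Metelli et al., 2022] both have $\mathcal R\ge(n-1)/64$.*

**Proof** Let arm 1 always pay $1/2$. For $2\le j\le n$, let $u_j=2^j$ and $f_j(m)=\min\{1/4,m/(4u_j)\}$. Fix $T\in[8u_j,16u_j)$. We claim that at least $u_j$ pulls go to arms other than arm 1. We may assume that arm $j$ gets fewer than $u_j$ pulls, so that it looks linear throughout.

The elimination algorithm pulls the surviving arms in turn. It removes an arm when its linearly extrapolated total falls below the flatly extrapolated total of another arm. For arm $j$ the former is $\sum_{m\le T}\min\{1,m/(4u_j)\}\ge3T/4$, while the latter never exceeds $T/2$. So arm $j$ survives, and arm 1 gets at most $u_j$ pulls.

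R-ed-UCB uses the index $f_i(m_i)+(t-m_i)\Delta_i(m_i)$, which is taken to be infinite when $m_i<2$. For $t>2u_j$, the index of arm $j$ exceeds $1/2$. So arm 1 gets at most $2u_j+2$ pulls.

The claim follows in both cases, and it gives $R(T)\ge u_j/4$. The $n-1$ ranges of $T$ are disjoint, and the one for arm $j$ has probability $1/(16u_j)$. ∎

### 3.3 Noisy Observations

Now suppose the $m$th pull of arm $i$ reveals $f_i(m)+\xi_{i,m}$. The $\xi_{i,m}$ are independent, centered and $\sigma$-subgaussian, and $\sigma$ is known. Rewards and regret are still measured by the curves $f_i$.

Let $w=\max\{1,\lceil\sigma^2\rceil\}$. For $h\in\{w,2w,4w,\dots\}$, let $\beta_{i,h}$ be the average of $f_i$ over $(0,h]$, and let $\alpha_{i,h}$ be its average over $(h,2h]$. Hats denote the corresponding averages of observations.

> **Algorithm 2** ($\mathcal B_2$)
>
> Pull each arm $2w$ times.
>
> At each later step $t$, take for each arm $i$ the largest $h\in\{w,2w,\dots\}$ with $2h\le m_i$, and put $x=\lceil t/n\rceil/h$.
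>
> Pull an arm maximizing $\hat\alpha_{i,h}+(\hat\alpha_{i,h}-\hat\beta_{i,h})\,x+x^2\sqrt{w/h}$.

The bonus is polynomial in $x$. This lets us avoid a union bound over arms and steps, and the logarithmic factors it would introduce.

**Theorem 2** *Suppose the curves are increasing and concave. For every horizon distribution, the oblivious algorithm $\mathcal B_2$ has*
$$\mathcal R\le\max\{\Phi,\gamma[1,2nw]\}+O(G)=O\big(\Phi+\gamma[1,n\sigma^2]\big).$$
*Conversely, under Gaussian noise of variance $\sigma^2$, the minimax regret is at least $\max\{\Phi/128,\ \gamma[1,n\sigma^2]/8\}$.*

**Proof** Let $\ell(t)=0$ for $t\le2nw$ and $\ell(t)=\lceil t/n\rceil$ afterwards. The set $\{t:\ell(t)<s\le t\}$ is contained in $[s,ns]$ or in $[1,2nw]$. It remains to show that the second term in Proposition 1 is $O(G)$.

Regard all the noise as drawn in advance. Put $\delta_h=\sqrt{w/h}$ and
$$\eta_{i,h}=\big(|\hat\alpha_{i,h}-\alpha_{i,h}|+|\hat\beta_{i,h}-\beta_{i,h}|\big)/\delta_h .$$
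Since $w\ge\sigma^2$, both $\mathbb E\eta_{i,h}$ and $\mathbb E\eta_{i,h}^3$ are $O(1)$.

Fix $t>2nw$, and write $\ell=\ell(t)$ and $\rho=\sqrt{w/\ell}\le\sqrt{nw/t}$. For any $h$, let $x=\ell/h$, so that $\delta_h=\rho\sqrt x$. Dropping subscripts, the index of an arm is within $(1+x)\delta\eta$ of $\alpha+(\alpha-\beta)x+\delta x^2$.

For $m\ge h$, let $g(m)$ be the average of $f_i$ over $(m-h,m]$. This function is increasing and concave, with $g(h)=\beta$ and $g(2h)=\alpha$. Therefore
$$f_i(\ell)\le g(2h+\ell)\le\alpha+(\alpha-\beta)x .$$
Fix an arm $k$ with $f_k(\ell)=f^*(\ell)$. Whatever its current value of $h$, its index is at least $f^*(\ell)-D_t$, where
$$D_t=\sum_h\rho\sqrt x\,\big((1+x)\eta_{k,h}-x^2\big)_+ .$$
For $x\le1$, the summand is at most $2\rho\eta\sqrt x$. For $x>1$, it vanishes unless $2\eta>x$, so it is at most $\rho\sqrt x\cdot2x\eta\cdot(2\eta/x)^2=8\rho\eta^3/\sqrt x$. The values of $x$ form a geometric progression with ratio $1/2$, so $\mathbb ED_t=O(\rho)$.

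Now consider the chosen arm $i$ and its current $h$. It pays at least $\alpha$, and its index is at least that of arm $k$. Hence
$$(f^*(\ell)-r_t)_+\le D_t+(\alpha-\beta)x+(1+x)\delta\eta+\delta x^2 .$$
The left side is at most 1, so we may replace the last term by $\min\{1,\delta x^2\}\le x\sqrt\delta$. Also $\eta\le x^{-1/2}+x\eta^3$, as one sees by comparing $\eta$ with $x^{-1/2}$. Therefore
$$(f^*(\ell)-r_t)_+\le D_t+\rho+xZ_{i,h},\qquad Z_{i,h}=\alpha-\beta+\delta(\eta+\eta^3)+\sqrt\delta .$$

Multiply by $\gamma_t$ and sum over $t$. In expectation, the first two terms contribute
$$O\Big(\sum_{t>2nw}\frac Gt\sqrt{\frac{nw}t}\Big)=O(G).$$
For the third term, $\gamma_tx\le2G/(nh)$, and each pair $(i,h)$ is chosen at most $2h$ times. Its contribution is thus at most $(4G/n)\sum_{i,h}Z_{i,h}$. For each $i$, the differences $\alpha_{i,h}-\beta_{i,h}=2(\beta_{i,2h}-\beta_{i,h})$ telescope to at most 2, and $\delta_h$ decays geometrically from 1. Hence $\mathbb E\sum_hZ_{i,h}=O(1)$, and the third term also contributes $O(G)$.

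For the simplified form of the bound, note that $\gamma[1,2nw]$ is at most $2\Phi$ if $\sigma\le1$, and at most $8\gamma[1,n\sigma^2]$ otherwise.

The lower bound $\Phi/128$ carries over from Theorem 1, because an algorithm with exact observations can simulate the noise. For the other lower bound we use the change of measure of [Auer *et al.*, 2002]. Let a uniformly random arm $k$ always pay $1/2$, and let the others pay 0. Fix $T$ and a step $t\le\min\{T,n\sigma^2\}$. Let $\nu_k$ be the expected number of pulls of $k$ before step $t$ when all arms pay 0. The relative entropy of the history under the all-zero instance, with respect to the instance with good arm $k$, is $\nu_k/(8\sigma^2)$. By Pinsker's and Jensen's inequalities, step $t$ pulls the good arm with probability at most
$$\frac1n+\sqrt{\frac t{16n\sigma^2}}\le\frac34 .$$
Each such step therefore loses at least $1/8$ in expectation. ∎

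## 4 General Increasing Reward Functions

Without concavity, an arm can improve with no warning. Exploration must then be planned in advance, and the minimax regret is determined by the best plan.

A *schedule* is a sequence of integers $0=t_0<t_1<t_2<\cdots$, either infinite or ending with the term $\infty$, such that
$$\sum_{j\ge1}\frac{t_j}{t_{j+1}}\le\frac1n .$$
Its *blocks* are the intervals $I_j=(t_j,t_{j+1}]$ for $j\ge0$, and its *weight* is $\sup_j\gamma(I_j)$. Let $\Psi$ be the infimum of the weights of all schedules.

> **Algorithm 3** ($\mathcal B_3$, given a schedule)
>
> In blocks $I_0$ and $I_1$, pull arm 1.
>
> In block $I_j$ with $j\ge2$, first pull each arm $t_{j-1}$ times. For the rest of the block, pull an arm whose latest reward is largest.

The exploration fits in its block, because $nt_{j-1}\le t_j\le t_{j+1}-t_j$.

**Theorem 3** *Suppose the curves are increasing. With a schedule of weight $W$, algorithm $\mathcal B_3$ has $\mathcal R\le4W$. Conversely, the minimax regret of this class is $\Omega(\Psi)$. It is therefore $\Theta(\Psi)$ for every horizon distribution.*

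**Proof** Let $\ell(t)=0$ on $I_0$ and $\ell(t)=t_{j-1}$ on $I_j$ for $j\ge1$. If $s\in I_j$, then $\{t:\ell(t)<s\le t\}\subseteq I_j\cup I_{j+1}$. So the first term in Proposition 1 is at most $2W$.

Only exploration steps contribute to the second term. For $j\ge2$, block $I_j$ contains $nt_{j-1}$ of them, and each has mass at most $\gamma_{t_j}\le W/(t_j-t_{j-1})\le2W/t_j$. Their total mass is at most $2W$.

For the lower bound, we extract a schedule from any algorithm that has $\mathcal R\le v<\infty$ on all increasing instances. Theorem 1 and (1) give $G\le256v$. Put $W=6G+16v$. Starting from $t_0=0$, let $t_{j+1}$ be the least integer with $\gamma(t_j,t_{j+1}]\ge W$, or $\infty$ if there is none. Every block has mass at most $W+1=O(v)$, so it suffices to show that this sequence is a schedule.

In the *null instance*, arm 1 always pays $1/2$ and the other arms pay 0. Let $N_i$ be the number of pulls of arm $i$ in this instance, a random variable depending on $T$ and the coins. Then
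$$\sum_{i\ge2}\mathbb EN_i\le2v. \tag{3}$$
For $i\ge2$, let *instance $(i,s)$* differ only in that $f_i(m)=1$ for $m>s$. If $N_i\le s$, the algorithm behaves identically on the two instances and collects at most $T/2$. If also $T\ge4s$, the optimum on instance $(i,s)$ is at least $3T/4$. Hence
$$\mathbb E\big[T\,\mathbf 1[T\ge4s,\ N_i\le s]\big]\le4v. \tag{4}$$

Fix $j\ge1$ with $t_{j+1}<\infty$. By (1), $\gamma(t_j,4t_j]\le2G<W$, so $t_{j+1}>4t_j$. For any $a<b$,
$$|(a,b]\cap[1,T]|\le T\,\mathbf 1[a<T\le b]+b\,\mathbf 1[T>b].$$
Taking expectations with $a=4t_j$ and $b=t_{j+1}$ gives
$$\mathbb E\big[T\,\mathbf 1[4t_j<T\le t_{j+1}]\big]\ge\gamma(4t_j,t_{j+1}]-G\ge W-3G .$$
Subtracting (4) with $s=t_j$, we find
$$t_{j+1}\Pr[N_i>t_j]\ge W-3G-4v\ge W/2 .$$
Since $t_j-t_{j-1}\ge t_j/2$, summing over these $j$ yields
$$\mathbb EN_i\ge\sum_j(t_j-t_{j-1})\Pr[N_i>t_j]\ge\frac W4\sum_j\frac{t_j}{t_{j+1}} .$$
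By (3), $\sum_jt_j/t_{j+1}\le8v/((n-1)W)\le1/n$, as required. ∎

In any schedule, either $t_{j+1}/t_j\to\infty$ or the last block is infinite. So $\Psi=\infty$ for the harmonic law.

Unlike $\mathcal B_1$, algorithm $\mathcal B_3$ depends on the distribution, through its schedule. This dependence cannot be removed, even by revealing $T$.

**Theorem 4** *Fix $n\ge2$, a constant $C$, and an algorithm that may use $T$ but not $\gamma$. There are a finitely supported horizon distribution and an increasing instance on which the algorithm's regret exceeds $C$ times the minimax regret for increasing curves.*

**Proof** Suppose not. Take any horizons $T_1<\dots<T_k$ with $T_{j+1}\ge nk\,T_j$, and let $\Pr[T=T_j]=c/T_j$, where $c$ is a normalizing constant. The sequence $0,T_1,\dots,T_k,\infty$ is a schedule of weight at most $2c$. By Theorem 3, the minimax regret is at most $8c$. So on every increasing instance,
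$$\sum_{j\le k}R(T_j)/T_j\le8C. \tag{5}$$

Apply (5) to the null instance. Since $k$ and the horizons are arbitrary apart from their spacing, we get $R(T)=o(T)$. In particular, $\mathbb E[N_2\mid T]=o(T)$.

Now fix $k>64C$ and let $T_j=4s(nk)^j$. For large $s$, Markov's inequality gives $\Pr[N_2\le s\mid T=T_j]\ge1/2$ for all $j\le k$. As in the derivation of (4), it follows that $R(T_j)\ge T_j/8$ on instance $(2,s)$ for all $j\le k$. This contradicts (5). ∎

## 5 Reward Functions That Increase and Then Decrease

Following [Lindner *et al.*, 2021], call $f_i$ *single-peaked* if, for some $p_i\in\{1,2,\dots,\infty\}$, it is increasing and concave up to $p_i$ and decreasing from $p_i$ on. This class contains both the increasing concave curves and the decreasing curves.

### 5.1 The Offline Setting

The optimal policy may now use many arms, and $\sum_{t\le T}f^*(t)$ no longer bounds its reward. The following substitute holds for arbitrary curves.

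**Proposition 3** *Fix a sequence of pulls, and let $m_i(t)$ be the number of pulls of arm $i$ before step $t$. Suppose $\theta_t\ge f_i(m)$ whenever $m_i(t)<m\le t$. Then $\mathrm{OPT}(T)\le\sum_{t\le T}\theta_t$ for every $T$.*

**Proof** Let an optimal policy pull arm $i$ exactly $T_i$ times. Call the $T$ pairs $(i,m)$ with $1\le m\le T_i$ *items*. Give item $(i,m)$ the nonempty interval $[m,d]$, where $d$ is the step at which our sequence makes its $m$th pull of arm $i$, or $d=T$ if this does not happen by step $T$. For every $t$ in this interval, $f_i(m)\le\theta_t$. So it suffices to assign the items to distinct steps within their intervals.

A union of intervals splits into disjoint maximal intervals. By Hall's theorem, we therefore need only check that each $[a,b]\subseteq[1,T]$ contains the intervals of at most $b-a+1$ items. If $b<T$, the right endpoints of these intervals are actual pull times, so they are distinct. If $b=T$, the number of such items is $\sum_i(T_i-a+1)_+\le T-a+1$. ∎

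### 5.2 The Online Setting

An arm that has been found to be good need not stay good. As a result, each arm can cause a loss at its own time scale. The relevant quantity is
$$\Lambda=\sup_{|J|\le n}\ \sum_{j\in J}2^j\gamma_{2^j},$$
where $J$ ranges over sets of nonnegative integers. For this class, the full look-ahead is optimal.

> **Algorithm 4** ($\mathcal B_4$)
>
> At step $t$, give arm $i$ the index 1 if $m_i=0$, and otherwise the index $\min\{1,\ f_i(m_i)+t\,\Delta_i(m_i)_+\}$.
>
> Pull an arm with the largest index.

**Theorem 5** *Suppose the curves are single-peaked. For every horizon distribution, the oblivious algorithm $\mathcal B_4$ has $\mathcal R\le6\Lambda$. Conversely, the minimax regret of this class is $\Omega(\Lambda)$.*

**Proof** Let $\theta_t$ be the largest index at step $t$, and consider $1\le m_i<m\le t$. If $m_i\ge p_i$, then $f_i(m)\le f_i(m_i)$. Otherwise,
$$f_i(m)\le f_i(\min\{m,p_i\})\le f_i(m_i)+t\Delta_i(m_i).$$
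So Proposition 3 applies. With $e_t=\theta_t-r_t\in[0,1]$, it gives $\mathcal R\le\sum_t\gamma_te_t$.

Except at an arm's first pull, the chosen arm $i$ satisfies
$$e_t\le t\,\Delta_i(m_i)_++\big(f_i(m_i)-f_i(m_i+1)\big)_+ .$$
Each arm has at most one first pull, total rise at most 1, and total fall at most 1. Hence $\sum_te_t/t\le3n$.

Let $\bar e_j\in[0,1]$ be the average of $e_t$ over $[2^j,2^{j+1})$. Then $\sum_j\bar e_j\le6n$ and $\mathcal R\le\sum_j2^j\gamma_{2^j}\bar e_j$. Every finite truncation of $(\bar e_j/6)_j$ is a convex combination of indicators of sets of size at most $n$. Therefore $\mathcal R\le6\Lambda$.

For the lower bound, suppose an algorithm has $\mathcal R\le v<\infty$ on all single-peaked instances. As before, $G\le256v$. Put $b_j=2^j\Pr[2^j\le T<2^{j+1}]\le G$. Let $J$ be a set of at most $n-1$ integers, each at least 3, any two of which differ by at least 4. We claim that
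$$\sum_{j\in J}b_j\le64v. \tag{6}$$

Let one arm always pay $1/2$. For each $j\in J$, put $u_j=2^{j-3}$ and add an arm, labelled $j$, that pays $\min\{1,m/(4u_j)\}$ for $m\le p_j$ and 0 afterwards. Choose the $p_j$ independently and uniformly from $\{u_j,8u_j\}$. Any remaining arms pay 0.

Fix $j\in J$, a horizon $T\in[8u_j,16u_j)$, the coins, and all peaks other than $p_j$. Whether arm $j$ is pulled at least $u_j$ times does not depend on $p_j$. There are two cases.

1. Arm $j$ is pulled at least $u_j$ times. When $p_j=u_j$, moving these pulls to the constant arm gains at least $u_j/4$.

2. Arm $j$ is pulled fewer than $u_j$ times. Arms $j'>j$ have $u_{j'}>T$, so only arms $j'<j$ ever pay more than $1/2$. They do so on at most $\sum_{j'<j}8u_{j'}\le u_j$ pulls, so the algorithm collects at most $T/2+u_j/2$. When $p_j=8u_j$, pulling arm $j$ exactly $8u_j$ times and then the constant arm collects at least $T/2+2u_j$.

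In either case, the regret averaged over $p_j$ is at least $u_j/8=2^j/64$. Averaging over $T$ proves (6).

Now take any set of at most $n$ indices. Discard its three smallest elements (all of them, if there are fewer), and split the rest by residue modulo 4. By (6), the sum of $b_j$ over the original set is at most $3G+256v\le1024v$. Finally, $2^j\gamma_{2^j}=\sum_{l\ge0}2^{-l}b_{j+l}$. Applying the last bound to each shift of the set gives $\Lambda\le2048v$. ∎

## 6 Future Directions

We determined the minimax policy regret of four models for every horizon distribution. Three questions remain open.

- **Exact constants.** Theorem 1 has the sharp leading constant when $\Phi/G\to\infty$. We do not know the additive constant for the harmonic law, or the leading constants in Theorems 3 and 5.
- **Few peaks.** Under the harmonic law, the regret grows from $\ln n$ to $\Theta(n)$ when all arms may peak. If at most $k$ arms may peak, a look-ahead of $kt/n$ is a natural candidate for an optimal oblivious algorithm.
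- **Noise in the other models.** Theorem 2 assumes concave curves and a known noise level. It would be interesting to adapt to an unknown $\sigma$, and to find the effect of noise on $\Psi$ and $\Lambda$.
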